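# THE GAIN FUNCTION OF THE ALGORITHM CONTEXT: EXPONENTIAL INEQUALITIES AND PHASE TRANSITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm Context prunes a tree according to its gains, the changes in a conditional probability caused by one more past symbol. We ask whether the gains alone control the dependence of the process. Consider a stationary process on a finite alphabet whose conditional probabilities are bounded away from zero, and let $\Delta_j$ be its largest gain at depth $j$. If $\sum_j\Delta_j<\infty$, we prove that word counts and empirical transition probabilities satisfy the Chernoff–Hoeffding bounds of the independent case, up to an explicit factor in the exponent. We also prove that the process is the only stationary law compatible with its kernel. The continuity rate of this kernel may decay arbitrarily slowly. Among nonincreasing rates the condition is sharp. For every nonincreasing, nonsummable sequence we construct a binary process with gains below that sequence, whose kernel is positive and continuous, for which both uniqueness and exponential concentration fail.

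**Mathematics Subject Classification.** 60G10, 60E15, 62M05.

**Keywords and phrases.** Variable Length Markov Chain, algorithm Context, gain function, exponential inequality, phase transition.

## 1. Introduction

Rissanen [19] proposed to describe a source by a tree of contexts and to estimate this tree by pruning. Galves, Maume-Deschamps and Schmitt [14] gave exponential error bounds for a particularly simple pruning rule. It decides at a node $w$ by means of the empirical value of the *gain*
$$\Delta(b,w)=\max_a|p(a|bw)-p(a|w)|.$$
To control the fluctuations of the empirical gains, they use a second description of the process. This is a coupling bound involving the Dobrushin coefficient, the height of the tree and the smallest probability of a context. The resulting constants deteriorate exponentially with the height.

Later work replaced this description by regularity conditions on the transition kernel. Galves and Leonardi [13] and, for underestimation, Garivier and Leonardi [15] assume a summable continuity rate. Chazottes, Gallo and Takahashi [9] prove Gaussian concentration when the continuity rate is summable, or when the oscillations have sum less than one. Alquier and Doukhan [1] estimate the latter sum from the sample.

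Uniqueness of the stationary law has been studied in the same terms. For positive kernels it holds if the continuity rate is square summable [16] or is $o(k^{-1/2})$ [17]. It also holds under the oscillation condition [11], and under an almost sure form of square summability [12]. It can fail for positive continuous kernels [7], even with a continuity rate in $\ell^{2+\varepsilon}$ [3].

The gains also measure dependence, and they are the quantities that the algorithm estimates. *How small must the gains be for exponential inequalities to hold, with no separate mixing hypothesis?* To our knowledge this question has not been considered. It does not reduce to the results above, because gains add up along a branch. Summable gains are compatible with an arbitrarily slow continuity rate and with nonsummable oscillations.

We find the exact answer for nonincreasing rates, assuming a finite alphabet and conditional probabilities bounded away from zero. Summability of the largest gain at each depth gives exponential inequalities and uniqueness. At every nonsummable rate, both can fail. The sufficient condition is strictly weaker than a summable continuity rate, and it covers kernels to which none of the criteria just listed applies.

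Two restrictions should be kept in mind. The condition bears on a stationary law, and not on its kernel alone. Also, our inequalities concern sums of local functions, whereas [9] treats all functions with bounded differences.

The closest analogue that we know is Baxter's theorem on summable partial autocorrelations in linear prediction (see [4]). Our proofs borrow the following ideas.

- Lemma 3.1 combines Birkhoff's contraction coefficient [5] with the passage from covariance bounds under all tilts to an entropy bound, due to Anari, Jain, Koehler, Pham and Vuong [2].
- Lemma 3.2 adapts the local-to-global recursions of [6, 10] from random subsets to intervals. We use it through the duality between entropy inequalities and Brascamp–Lieb inequalities [8].
- The counterexample uses a binary pair-copula construction (see [18]) and, as in [7], a succession of scales. A phase transition is known to obstruct Gaussian concentration [9].

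Section 2 contains the definitions and the statements. In Section 3 we derive exponential inequalities from the gains. In Section 4 we prove uniqueness, construct the counterexample and deduce the remaining results.

## 2. Definitions and results

Let $(X_n)_{n\in\mathbb Z}$ be a stationary process with law $\mathbb P$ on a finite alphabet $A$, with $|A|\ge2$. We write $x_m^n=(x_m,\dots,x_n)$ and, for a finite word $w$ (possibly empty) and $a\in A$,
$$p(w)=\mathbb P(X_1^{|w|}=w),\qquad p(a|w)=\frac{p(wa)}{p(w)}.$$
The following assumption is made throughout.

**Positivity Assumption.** Every word has positive probability, and $\rho=\inf_{a,w}p(a|w)>0$.

For $j\geq1$, the *gain at depth $j$* is
$$\Delta_j=\max_{|w|=j-1}\ \max_{b\in A}\Delta(b,w).$$
The process is a Variable Length Markov Chain (VLMC) with a tree of height at most $h$ exactly when $\Delta_j=0$ for all $j>h$. Put
$$\kappa_j=1+\frac{2\Delta_j}{\rho},\qquad \Gamma_{k,n}=\prod_{j=k+1}^{n-1}\kappa_j,\qquad \Gamma=\prod_{j\ge1}\kappa_j\le\exp\Big(\frac2\rho\sum_{j\geq1}\Delta_j\Big).\tag{2.1}$$

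A *kernel* $g$ assigns a probability $g(\cdot|x)$ on $A$ to each past $x=x_{-\infty}^{-1}$. A stationary law is *compatible* with $g$ if $g$ is a version of its conditional law of $X_0$ given the past. The *continuity rate* $\mathrm{var}_k$ is the supremum of $|g(a|x)-g(a|y)|$ over letters $a$ and pasts with $x_{-k}^{-1}=y_{-k}^{-1}$. The *oscillation* $\mathrm{osc}_k$ is the same supremum over pasts that differ only at position $-k$.

If $\mathbb P$ is compatible with $g$, then $p(a|bw)$ and $p(a|w)$ are both averages of $g(a|\cdot)$ over pasts ending in $w$. Hence $\Delta_j\le\mathrm{var}_{j-1}$.

Let $N_n(w)$ be the number of occurrences of $w$ in $X_1^n$, with $N_n(\emptyset)=n+1$. Thus $\sum_aN_n(wa)=N_{n-1}(w)$. We can now state the main theorem.

**Theorem 2.1.**

(i) *Suppose that $\sum_j\Delta_j<\infty$. Then $p(a|x_{-k}^{-1})$ converges uniformly to a continuous kernel $g$, and $\mathbb P$ is the only stationary law compatible with $g$. For every word $w$ of length $k\ge1$, every $n\ge k$ and every $t>0$,*
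$$\mathbb P\Big(\Big|\frac{N_n(w)}{n-k+1}-p(w)\Big|\ge t\Big)\le2\exp\Big[-\frac{2(n-k+1)t^2}{k\,\Gamma}\Big].\tag{2.2}$$

(ii) *Let $(\varepsilon_j)_{j\ge1}$ be positive and nonincreasing, with $\sum_j\varepsilon_j=\infty$. There is a stationary process on $\{0,1\}$ such that*
$$\rho\ge\tfrac25,\qquad p(1)=\tfrac12,\qquad\Delta_j\le\varepsilon_j\ \text{ for all }j,\tag{2.3}$$
*whose conditional probabilities converge uniformly to a continuous kernel with at least two compatible stationary laws. This process satisfies*
$$\lim_{n\to\infty}\frac1n\log\mathbb P\big(N_n(1)\ge0.505\,n\big)=0.\tag{2.4}$$
*Moreover, for every $c>0$ there is a VLMC with a finite tree that satisfies (2.3) and for which the lower limit of the expression in (2.4) is at least $-c$.*

The constant in (2.2) cannot be improved by a universal factor. For the two-state chain that repeats its last symbol with probability $(1+r)/2$, where $0\le r<1$, we have
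$$\Gamma=\frac{1+r}{1-r}=\lim_n\frac{4\operatorname{Var}N_n(1)}{n}.$$
By the central limit theorem, the exponent in (2.2) with $w=1$ is then optimal.

We next return to empirical trees. As in [14], put
$$\hat p_n(a|w)=\frac{N_n(wa)+1}{N_n(w)+|A|},\qquad\hat\Delta_n(b,w)=\max_a|\hat p_n(a|bw)-\hat p_n(a|w)|.$$
Pruning from the leaves, with depth $\ell$ and threshold $\delta$, produces a tree $\hat\tau_n(\ell,\delta)$. Its internal nodes are the suffixes, proper or not, of the words $w$ with $|w|<\ell$ and $\max_b\hat\Delta_n(b,w)>\delta$. Let $\tau(\ell,\delta)$ be the tree defined in the same way from the true gains. We order trees by inclusion of their sets of internal nodes, and put $p^*_\ell=\min_{|w|=\ell}p(w)$.

**Corollary 2.2.** *Let $\ell\geq1$ and $0<t\le\delta$, and suppose that $M=(n-\ell)p^*_\ell\ge8|A|/t$. Then*
$$\tau(\ell,\delta+t)\le\hat\tau_n(\ell,\delta)\le\tau(\ell,\delta-t)$$
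*outside an event of probability at most*
$$|A|^\ell\exp\Big[-\frac{M}{8\ell\,\Gamma_{0,n}}\Big]+4|A|^{\ell+1}\exp\Big[-\frac{Mt^2}{16\,\Gamma_{0,n}}\Big].$$

The true tree need not be finite here, and the gains need not be summable.

The rate of concentration in the presence of a phase transition is listed as an open problem in [9, Section 3.6 of the preprint]. For word counts in one of the phases, it can be arbitrarily close to exponential.

**Corollary 2.3.** *Let $\omega_n\ge2$ be nondecreasing and tend to infinity. There is a continuous binary kernel $g\ge2/5$ with at least two compatible stationary laws, one of which satisfies (2.2) for all $w,n,t$ with $\omega_n$ in place of $\Gamma$.*

The next statement shows that part (i) of the theorem is not a regularity condition in disguise.

**Proposition 2.4.** *Let $v_k$ decrease to zero, with $v_1\le1/8$. There is a stationary binary process with $\rho\ge1/4$ and $\sum_j\Delta_j\le1/4$ whose kernel satisfies, for every finite word $w$,*
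$$|g(1|\cdots111\,w)-g(1|\cdots110\,w)|\ge v_{|w|+1}.$$

In particular $\mathrm{var}_{k-1}\ge\mathrm{osc}_k\ge v_k$. If $v_k$ is of order $1/\log k$, neither sequence lies in any $\ell^s$ with $s<\infty$. Since the lower bound holds for every $w$, the almost sure square summability condition of [12] fails as well.

The positive results rest on the following inequalities, which do not require summable gains. Write $\mathrm{kl}(y,y')$ for the relative entropy of the Bernoulli law of parameter $y$ with respect to that of parameter $y'$.

**Theorem 2.5.** *Let $0\le k<n$. Let $f_{k+1},\dots,f_n$ be positive functions on $A^{k+1}$ such that $\sum_ap(a|v)f_i(va)\le1$ for all $v\in A^k$. Then*
$$\mathbb E\prod_{i=k+1}^nf_i(X_{i-k}^i)^{1/\Gamma_{k,n}}\le1.\tag{2.5}$$
*For $w\in A^k$, $a\in A$ and $m,t>0$,*
$$\mathbb P\Big(N_{n-1}(w)\ge m,\ \Big|\frac{N_n(wa)}{N_{n-1}(w)}-p(a|w)\Big|\ge t\Big)\le2\exp\Big[-\frac{2mt^2}{\Gamma_{k,n}}\Big].\tag{2.6}$$
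*Finally, if $1\le|w|=k\le n$ and $p(w)\le y\le1$, then*
$$\mathbb P\big(N_n(w)\ge(n-k+1)y\big)\le\exp\Big[-\frac{(n-k+1)\,\mathrm{kl}(y,p(w))}{k\,\Gamma_{0,n}}\Big].\tag{2.7}$$
*The same bound holds for $\mathbb P(N_n(w)\le(n-k+1)y)$ when $0\le y\le p(w)$.*

For a VLMC of height at most $k$ we have $\Gamma_{k,n}=1$, and (2.5) is the usual supermartingale inequality. The point is that it remains true at the internal nodes of the tree, at a cost determined by the gains below them.

## 3. Proof of Theorem 2.5

We write $H(\nu|\mu)$ for relative entropy, and use the variational inequality $\nu(\phi)\le H(\nu|\mu)+\log\mu(e^\phi)$.

**Lemma 3.1.** *Let $\mu,\nu$ be strictly positive probabilities on $A\times A$, with marginals $\mu_1,\mu_2$ and $\nu_1,\nu_2$. Suppose that, for some $\kappa\ge1$,*
$$\mu(x,y)\mu(x',y')\le\kappa^2\mu(x,y')\mu(x',y)\qquad\text{for all }x,x',y,y'.\tag{3.1}$$
*Then*
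$$H(\nu_1|\mu_1)+H(\nu_2|\mu_2)\le\frac{2\kappa}{1+\kappa}H(\nu|\mu).$$

*Proof.* Put $s=(\kappa-1)/(\kappa+1)$, so that $1+s=2\kappa/(1+\kappa)$. Let $(X,Y)$ have law $\mu$. For $B\subset A$ and $x,x'\in A$, set
$$\alpha^2=\mu(Y\in B|x)\,\mu(Y\notin B|x'),\qquad\beta^2=\mu(Y\notin B|x)\,\mu(Y\in B|x'),$$
with $\alpha,\beta\geq0$. Summing (3.1) gives $\alpha\le\kappa\beta$, that is, $\alpha-\beta\le s(\alpha+\beta)$. The arithmetic–geometric mean inequality gives $\alpha+\beta\le1$. Therefore
$$\mu(Y\in B|x)-\mu(Y\in B|x')=\alpha^2-\beta^2\le s.$$

It follows that the operator $Uv(x)=\mu(v(Y)|X=x)$ contracts $\max v-\min v$ by the factor $s$. By symmetry, so does its adjoint $U^*$. The eigenvalues of $U^*U$ on centred functions are thus at most $s^2$, and the correlation of any $u(X)$ and $v(Y)$ is at most $s$. Consequently
$$\operatorname{Var}_\mu\big(u(X)+v(Y)\big)\le(1+s)\,\mu\big(u(X)^2+v(Y)^2\big).\tag{3.2}$$
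Condition (3.1) is unchanged when $\mu$ is multiplied by a positive function of $x$ and a positive function of $y$. So (3.2) holds for all these tilts of $\mu$.

For positive functions $\phi,\psi$ on $A$, let
$$G(\phi,\psi)=\log\sum_{x,y}\mu(x,y)\big(\phi(x)\psi(y)\big)^{1/(1+s)}.$$
The second derivative of $G$ in the direction $(u\phi,v\psi)$ is
$$\frac{\operatorname{Var}_{\mu'}(u(X)+v(Y))}{(1+s)^2}-\frac{\mu'(u(X)^2+v(Y)^2)}{1+s},$$
where $\mu'$ is the corresponding tilt. This is nonpositive by (3.2). Thus $G$ is concave, and comparison with its tangent plane at $(1,1)$ gives
$$G(\phi,\psi)\le\frac{\mu_1(\phi)+\mu_2(\psi)-2}{1+s}.$$
Take $\phi=\nu_1/\mu_1$ and $\psi=\nu_2/\mu_2$. Then $G(\phi,\psi)\le0$, and the variational inequality applied to $(1+s)^{-1}\log(\phi(x)\psi(y))$ proves the lemma. □

Let $Q$ be a strictly positive probability on $A^n$, not necessarily stationary. For an integer interval $I$, let $H_I$ be the relative entropy of $Q$ with respect to $\mathbb P$ on the coordinates in $I\cap[1,n]$. We set $H_I=0$ if this intersection is empty.

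**Lemma 3.2.** *We have*
$$\sum_{i=k+1}^n\big(H_{[i-k,i]}-H_{[i-k,i-1]}\big)\le\Gamma_{k,n}H_{[1,n]}\qquad(0\le k<n),\tag{3.3}$$
$$\sum_{i=k}^nH_{[i-k+1,i]}\le k\,\Gamma_{0,n}H_{[1,n]}\qquad(1\le k\le n).\tag{3.4}$$

*Proof.* Fix $j\ge1$ and a word $w$ of length $j-1$. Under $\mathbb P$, the cross ratios of the law of $(X_i,X_{i+j})$ given $X_{i+1}^{i+j-1}=w$ are
$$\frac{p(a|bw)\,p(a'|b'w)}{p(a|b'w)\,p(a'|bw)}\le\kappa_j^2.$$
Indeed, $p(a|bw)\le p(a|b'w)+2\Delta_j$ and $p(a|b'w)\ge\rho$, and the other ratio is bounded in the same way.

Let $J=[i+1,i+j-1]$. We claim that, for every $i\in\mathbb Z$,
$$(H_{[i,i+j-1]}-H_J)+(H_{[i+1,i+j]}-H_J)\le\frac{2\kappa_j}{1+\kappa_j}(H_{[i,i+j]}-H_J).\tag{3.5}$$
If $[i,i+j]\subset[1,n]$, apply Lemma 3.1 to the two endpoints conditionally on the coordinates in $J$, average under $Q$, and use the chain rule. Otherwise an endpoint lies outside $[1,n]$. One bracket on the left then vanishes, and the other equals the nonnegative bracket on the right. Since $2\kappa_j/(1+\kappa_j)\geq1$, the claim follows.

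Put $S_k=\sum_{i\in\mathbb Z}H_{[i-k+1,i]}$, so that $S_0=0$, and
$$d_k=S_{k+1}-S_k=\sum_{i\in\mathbb Z}\big(H_{[i-k,i]}-H_{[i-k,i-1]}\big).$$
Summing (3.5) over $i$ gives
$$2d_{j-1}\le\frac{2\kappa_j}{1+\kappa_j}(d_{j-1}+d_j),$$
which is $d_{j-1}\le\kappa_jd_j$. Moreover,
$$d_{n-1}=\sum_{i=1}^n\big(H_{[1,i]}-H_{[1,i-1]}\big)=H_{[1,n]}.$$
Hence $d_k\le\Gamma_{k,n}H_{[1,n]}$ for $0\le k<n$. The left side of (3.3) is at most $d_k$, and the left side of (3.4) is at most $S_k=d_0+\dots+d_{k-1}$. □

*Proof of Theorem 2.5.* Let $Z$ be the expectation in (2.5). Let $Q$ be the law on $A^n$ whose density with respect to $\mathbb P$ is the product in (2.5) divided by $Z$. Then
$$\log Z=\frac1{\Gamma_{k,n}}\sum_{i=k+1}^nE_Q\log f_i(X_{i-k}^i)-H_{[1,n]}.$$
By the variational inequality, applied conditionally on $X_{i-k}^{i-1}$, the $i$th expectation is at most $H_{[i-k,i]}-H_{[i-k,i-1]}$. So (3.3) gives $\log Z\le0$.

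For (2.6), take all the $f_i$ equal to
$$f(va')=\exp\Big(\mathbf 1\{v=w\}\Big[\lambda\big(\mathbf 1\{a'=a\}-p(a|w)\big)-\frac{\lambda^2}8\Big]\Big).$$
This function is admissible by Hoeffding's lemma. On the event in (2.6), one of the two choices $\lambda=\pm4t$ gives $\sum_i\log f(X_{i-k}^i)\ge2mt^2$. Markov's inequality and (2.5) give (2.6).

The proof of (2.5), with (3.4) in place of (3.3), also shows that
$$\mathbb E\prod_{i=k}^nf(X_{i-k+1}^i)^{1/(k\Gamma_{0,n})}\le1$$
for every positive $f$ on $A^k$ with $\mathbb Ef(X_1^k)=1$. Take
$$f(v)=\frac{e^{\lambda\mathbf 1\{v=w\}}}{1-p(w)+p(w)e^\lambda}$$
and apply Markov's inequality. Optimizing over $\lambda\ge0$ gives (2.7), and optimizing over $\lambda\le0$ gives the lower tail. □

## 4. Proof of the main theorem

We write $\mathbb P_{[1,n]}$ for the law of $X_1^n$, and $q$ for the word probabilities of a stationary law $\mathbb Q$.

**Lemma 4.1.** *Suppose that $p(a|x_{-k}^{-1})$ converges uniformly to $g(a|x)$. Then $g$ is continuous, $g\geq\rho$, and $\mathbb P$ is compatible with $g$. Every stationary law $\mathbb Q$ compatible with $g$ satisfies $H(\mathbb Q_{[1,n]}|\mathbb P_{[1,n]})=o(n)$.*

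*Proof.* The first assertions follow from uniform convergence and the martingale convergence theorem. Since $q(a|w)$ is an average of $g(a|\cdot)$ over pasts ending in $w$, we have
$$\max_{|w|=k}\max_a|q(a|w)-p(a|w)|\to0.$$
As $p(a|w)\ge\rho$, the inner sum in the chain rule
$$H(\mathbb Q_{[1,n]}|\mathbb P_{[1,n]})=\sum_{k<n}\ \sum_{|w|=k}q(w)\,H\big(q(\cdot|w)\,\big|\,p(\cdot|w)\big)$$
tends to zero with $k$. □

*Proof of Theorem 2.1(i).* Summable gains give uniform convergence. Let $\mathbb Q$ be stationary and compatible with the limit. By (3.4) and Lemma 4.1, for each fixed $k$,
$$(n-k+1)\,H(\mathbb Q_{[1,k]}|\mathbb P_{[1,k]})\le k\,\Gamma\,H(\mathbb Q_{[1,n]}|\mathbb P_{[1,n]})=o(n).$$
Thus $\mathbb Q_{[1,k]}=\mathbb P_{[1,k]}$ for all $k$. Inequality (2.2) follows from the two tail bounds of Theorem 2.5 and Pinsker's inequality. □

For part (ii) we need a way to build a stationary law with prescribed gains. Take $A=\{0,1\}$, put $\sigma(1)=1$ and $\sigma(0)=-1$, and write
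$$\bar p(b|w)=\frac{p(bw)}{p(w)}$$
for the backward conditional probabilities.

Suppose that $p$ is defined and positive on words of length at most $j$, with $p(\emptyset)=1$ and $\sum_ap(wa)=\sum_bp(bw)=p(w)$ for $|w|<j$. Given real numbers $c(w)$ for $|w|=j-1$, set
$$p(bwa)=p(w)\big[\bar p(b|w)\,p(a|w)+c(w)\sigma(b)\sigma(a)\big].\tag{4.1}$$
Both consistency relations then hold one level further, and
$$p(1|bw)=p(1|w)+\frac{c(w)\sigma(b)}{\bar p(b|w)},\qquad\bar p(b|wa)=\bar p(b|w)+\frac{c(w)\sigma(b)\sigma(a)}{p(a|w)}.\tag{4.2}$$
The extension is positive exactly when the new values $p(1|bw)$ lie in $(0,1)$. If this holds at every level, Kolmogorov's theorem provides a stationary law.

For a binary Markov chain $\mathbb P$ of order at most $h$, let $\mathbb P[\eta]$ be the stationary chain with transition probabilities $p(1|w)+\eta$, $|w|=h$. We call $\eta$ the *field*. The next lemma replaces one twentieth of the field by small gains at large depths. The sequence $(\varepsilon_j)$ is as in Theorem 2.1(ii).

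**Lemma 4.2.** *Let $\mathbb P$ be a stationary binary chain of order at most $h$, where $h\ge1$, such that $|p(1|w)-\frac12|\le\frac1{25}$ for all $w$. Let $0<\eta\le\frac1{50}$ and $\gamma>0$. There are $h'>h$ and a stationary chain $\mathbb P'$ of order at most $h'$ such that:*

(a) *$p'(w)=p(w)$ for $|w|\le h+1$;*

(b) *the gain of $\mathbb P'$ at depth $j$ is at most $\varepsilon_j$, for every $j>h$;*

(c) *$|p'(1|w)-p(1|w)|\le\eta/10$ for every $w$;*

(d) *the probabilities of the symbol $1$ under $\mathbb P'[19\eta/20]$ and under $\mathbb P[\eta]$ differ by at most $\gamma$.*

*Proof.* The construction depends on a parameter $\lambda>0$, which will be taken small. Constants $C$ may depend on $\mathbb P$, $h$, $\eta$ and $\varepsilon_1$, but not on $\lambda$.

*Step 1: the construction.* Put $T=2/(25\eta)$. Since $\sum_j\varepsilon_j=\infty$, we can choose $h'>h$ and weights $s_{h+1},\dots,s_{h'}$ with
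$$s_j=\lambda\varepsilon_j\ \ (h<j<h'),\qquad0<s_{h'}\le\lambda\varepsilon_{h'},\qquad\sum_js_j=T.$$
These weights are nonincreasing. They satisfy $s_j\le C\lambda$ and $\sum_js_j^2\le C\lambda$.

Let $\mathbb Q=\mathbb P[\eta]$. For $|w|\ge h$, the backward probabilities $\bar p(\cdot|w)$ and $\bar q(\cdot|w)$ depend only on the first $h$ letters of $w$. Choose a letter $z=z(w)$, depending only on these letters, such that
$$\alpha(w)=\log\frac{\bar q(z|w)}{\bar p(z|w)}\ge0.$$

Define $p'$ by (a), and extend it recursively by (4.1) as follows. For $h<j\le h'$, call a word $w$ of length $j-1$

- *left-stopped* if $\bar p'(z|w)>\sqrt{\bar p(z|w)\,\bar q(z|w)}$;
- *right-stopped* if $|p'(1|w)-p(1|w)|\ge\eta/20$;
- *active* if it is neither.

For active $w$ put
$$c(w)=s_j\,\sigma(z)\,\alpha(w)\,\bar p'(z|w).$$
For all other words of length at least $h$, including those of length at least $h'$, put $c(w)=0$. For an active word, (4.2) becomes
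$$p'(1|bw)-p'(1|w)=\begin{cases}s_j\alpha(w)&\text{if }b=z,\\[1mm]-s_j\alpha(w)\dfrac{\bar p'(z|w)}{1-\bar p'(z|w)}&\text{if }b\ne z,\end{cases}\tag{4.3}$$
$$\bar p'(z|wa)=\bar p'(z|w)\Big(1+s_j\alpha(w)\frac{\sigma(a)}{p'(a|w)}\Big).\tag{4.4}$$

An active word has $\bar p'(z|w)\le\bar q(z|w)$, and $\bar q$ takes finitely many values, all less than one. So the increment (4.3) is at most $Cs_j$ in absolute value. The increment vanishes at right-stopped words, and $p(1|bw)=p(1|w)$ for $|w|\ge h$. By induction on the length,
$$|p'(1|w)-p(1|w)|\le\frac\eta{20}+C\lambda.\tag{4.5}$$
For small $\lambda$, this shows that the extension is positive at every level and that (c) holds. The gain at depth $j>h$ is at most $C\lambda\varepsilon_j$ and vanishes for $j>h'$. This gives (b) and the bound on the order.

We shall also need the following inequality, for every active $w$ and both letters $b$:
$$p'(1|bw)-p'(1|w)\ge s_j\log\frac{\bar q(b|w)}{\bar p(b|w)}.\tag{4.6}$$
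For $b=z$ it is an equality. For $b\ne z$, put $u=\bar p(z|w)$, $v=\bar q(z|w)$ and $y=\bar p'(z|w)$, so that $u\le v$ and $y\le\sqrt{uv}\le(u+v)/2$. The logarithmic mean lies between the geometric and arithmetic means. Hence
$$\frac y{1-y}\log\frac vu\le\frac{v-u}{1-y}\le\frac{v-u}{1-(u+v)/2}\le\log\frac{1-u}{1-v},$$
which is (4.6).

It remains to prove (d). Let $(Y_i)$ have law $\mathbb Q'=\mathbb P'[19\eta/20]$, with natural filtration $(\mathcal F_i)$. Probabilities and expectations in the next three steps refer to $\mathbb Q'$. Put
$$\pi_i=\mathbb Q'(Y_i=1|\mathcal F_{i-1}),\qquad r_i=p(1|Y_{i-h}^{i-1}).$$
By (c),
$$0.85\,\eta\le\pi_i-r_i\le1.05\,\eta.\tag{4.7}$$
The numbers $\pi_i$, $r_i$, $r_i+\eta$ and $p'(1|w)$ all lie in $[0.4,0.6]$, an interval on which $y(1-y)\ge0.24$.

*Step 2: left-stopped words are rare.* The words $Y_1^{j-1}$, $h<j\le h'$, share the same $z$ and $\alpha$. Let $\chi_j$ be the indicator that $Y_1^{j-1}$ is active, and put $\xi_j=\sigma(Y_j)/p'(Y_j|Y_1^{j-1})$. By (4.4), for $h\le m\le h'$,
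$$\log\frac{\bar p'(z|Y_1^m)}{\bar p(z|Y_1^m)}\le\alpha\sum_{j=h+1}^ms_j\chi_j\xi_j.$$
So if $Y_1^m$ is left-stopped, the sum on the right exceeds $1/2$.

With $y=p'(1|Y_1^{j-1})$, inequalities (c) and (4.7) give
$$E(\xi_j|\mathcal F_{j-1})=\frac{\pi_j-y}{y(1-y)}\le\frac{1.15\,\eta}{0.24}\le5\eta.$$
The predictable part of the sum is therefore at most $5\eta T=2/5$. Its martingale part has variance at most $C\sum_js_j^2\le C\lambda$. By Chebyshev's inequality and stationarity, any fixed window of $Y$ with length between $h$ and $h'-1$ is left-stopped with probability at most $C\lambda$. Consequently
$$W=\sum_{j=h+1}^{h'}s_j\,\mathbf 1\{Y_{-j+1}^{-1}\text{ is left-stopped}\}\qquad\text{satisfies}\qquad EW\le C\lambda.\tag{4.8}$$

*Step 3: the missing field is recovered.* For $h\le j\le h'$ put $\Psi_j=p'(1|Y_{-j}^{-1})-r_0$, so that $\Psi_h=0$. Let $m^*$ be the first $j$ with $|\Psi_j|\ge\eta/20$, or $h'$ if there is none. The sequence $\Psi_j$ is constant from $m^*$ on.

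Write $F(w)=\log(q(w)/p(w))$, and define the backward and forward log-likelihood ratios
$$L_i=F(Y_i^{i+h})-F(Y_{i+1}^{i+h}),\qquad R_i=F(Y_{i-h}^i)-F(Y_{i-h}^{i-1}).$$
They are bounded by $C$. By (4.6), for $m\le m^*$,
$$\Psi_m\ge\sum_{j=h+1}^ms_jL_{-j}-CW.$$
We have $L_i=R_{i+h}+G_i-G_{i+1}$, where $G_i=F(Y_i^{i+h-1})$ is bounded by $C$. The weights are nonincreasing, so summation by parts gives
$$\Psi_m\ge\sum_{j=h+1}^ms_jR_{h-j}-CW-C\lambda\qquad(m\le m^*).\tag{4.9}$$

Now use (4.7), Pinsker's inequality and the bound $\mathrm{kl}(y,y')\le(y-y')^2/(y'(1-y'))$:
$$E(R_i|\mathcal F_{i-1})=\mathrm{kl}(\pi_i,r_i)-\mathrm{kl}(\pi_i,r_i+\eta)\ge2(0.85\,\eta)^2-\frac{(0.15\,\eta)^2}{0.24}\ge\eta^2.$$
Each sum $\sum_{j=h+1}^ms_j\big[R_{h-j}-E(R_{h-j}|\mathcal F_{h-j-1})\big]$ is the difference of two values of the martingale
$$\sum_{i=h-h'}^{l}s_{h-i}\big[R_i-E(R_i|\mathcal F_{i-1})\big],\qquad h-h'-1\le l\le-1,$$
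whose final variance is at most $C\lambda$. By Doob's inequality, the largest absolute value of these sums tends to zero in probability as $\lambda\to0$. Combine this with (4.8) and (4.9). With probability tending to one,
$$\Psi_{m^*}\ge\eta^2\sum_{j=h+1}^{m^*}s_j-\frac\eta{50}.$$

On this event $\Psi_{m^*}>-\eta/20$. If $m^*<h'$, it follows that $\Psi_{m^*}\ge\eta/20$. If $m^*=h'$, then $\Psi_{m^*}\ge\eta^2T-\eta/50=3\eta/50$. In both cases (4.5) gives
$$\frac\eta{20}\le\Psi_{h'}\le\frac\eta{20}+C\lambda.$$

*Step 4: conclusion.* Since $\pi_0=r_0+\Psi_{h'}+19\eta/20$, Step 3 shows that $E|\pi_0-r_0-\eta|\to0$ as $\lambda\to0$. For every word $w$ with $|w|\ge h$,
$$\big|q'(w1)-q'(w)\,(p(1|w)+\eta)\big|\le E|\pi_0-r_0-\eta|.$$
Every weak limit point of $\mathbb Q'$ is therefore a stationary chain with the transition probabilities of $\mathbb Q$. These are positive, so the limit point is $\mathbb Q$. This proves (d) for small $\lambda$. □

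*Proof of Theorem 2.1(ii).* Let $\mathbb P^0$ be the fair coin, with $h_0=1$. Put
$$\eta_m=\frac1{50}\Big(\frac{19}{20}\Big)^m,\qquad\gamma_m=\frac{2^{-m}}{200}.$$
Obtain $(\mathbb P^{m+1},h_{m+1})$ from $(\mathbb P^m,h_m)$ by Lemma 4.2, with parameters $\eta_m$ and $\gamma_m$. The lemma applies at each stage, by (c) and because $\sum_m\eta_m/10=1/25$. By (a), (b) and (c), each $\mathbb P^m$ satisfies (2.3).

By (a), there is a stationary law $\mathbb P$ that agrees with $\mathbb P^m$ on words of length at most $h_m+1$, for every $m$. It also satisfies (2.3). Write $p_m$ for the word probabilities of $\mathbb P^m$. By (c),
$$\big|p(1|x_{-k}^{-1})-p_m(1|x_{-h_m}^{-1})\big|\le\sum_{i\ge m}\frac{\eta_i}{10}=2\eta_m\qquad(k\ge h_m).$$
So the conditional probabilities of $\mathbb P$ converge uniformly to a continuous kernel $g$, and the kernels of $\mathbb P^m$ converge uniformly to $g$.

Let $\mathbb Q^m=\mathbb P^m[\eta_m]$. The kernels of these chains also converge uniformly to $g$. Hence any weak limit point $\mathbb Q$ of $(\mathbb Q^m)$ is stationary and compatible with $g$. By (d),
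$$\mathbb Q^m(X_0=1)\ge\frac12+\frac1{50}-\sum_i\gamma_i=0.51.$$
Thus $q(1)\ge0.51$, whereas $p(1)=1/2$. The two compatible laws $\mathbb P$ and $\mathbb Q$ are distinct.

Let $B_n=\{N_n(1)\ge0.505\,n\}$. The mean of $N_n(1)/n$ under $\mathbb Q$ is at least $0.51$, so $\mathbb Q(B_n)\ge1/100$. The standard inequality
$$\mathbb Q(B_n)\log\frac1{\mathbb P(B_n)}\le H(\mathbb Q_{[1,n]}|\mathbb P_{[1,n]})+\log2$$
and Lemma 4.1 give (2.4).

Finally, the same argument applies to the pair $\mathbb Q^m,\mathbb P^m$, whose relative entropy on $[1,n]$ is at most $5\eta_m^2n+O(1)$. It gives
$$\liminf_n\frac1n\log\mathbb P^m(B_n)\ge-500\,\eta_m^2.$$
For large $m$, the chain $\mathbb P^m$ is the required VLMC. □

*Proof of Corollary 2.2.* We have $\mathrm{kl}(y/2,y)\ge y/8$. Apply the lower tail bound of Theorem 2.5 to $X_1^{n-1}$. Outside an event whose probability is at most the first term of the bound, $N_{n-1}(w)\ge M/2$ for all words of length $\ell$, and hence for all shorter words.

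Next apply (2.6), with $m=M/2$ and deviation $t/4$, to the at most $2|A|^{\ell+1}$ pairs $(w,a)$ with $|w|\le\ell$. This accounts for the second term. Since $N_n(w)-N_{n-1}(w)\in\{0,1\}$,
$$\Big|\hat p_n(a|w)-\frac{N_n(wa)}{N_{n-1}(w)}\Big|\le\frac{|A|}{N_{n-1}(w)}\le\frac t4.$$
Outside the two exceptional events, all these conditional probabilities are therefore estimated within $t/2$, and all gains within $t$. Both inclusions follow. □

*Proof of Corollary 2.3.* Choose integers $0=n_0<n_1<\cdots$ with nondecreasing gaps, such that $\omega_{n_i}\ge2^{i+1}$ for $i\ge1$. Put
$$\varepsilon_j=\frac{\log2}{5(n_{i+1}-n_i)}\qquad(n_i<j\le n_{i+1}).$$
This sequence is nonincreasing and nonsummable. For $n_i<n\le n_{i+1}$, the process of Theorem 2.1(ii) has
$$\Gamma_{0,n}\le\exp\Big(5\sum_{j\le n}\varepsilon_j\Big)\le2^{i+1}\le\omega_n.$$
Apply the two tail bounds of Theorem 2.5 and Pinsker's inequality. □

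*Proof of Proposition 2.4.* Put $e_j=(v_j-v_{j+1})/2$, so that $\sum_je_j\le1/16$. Start from $p(1)=1/2$ and apply (4.1) with
$$c(w)=e_j\,\sigma(w_1)\cdots\sigma(w_{j-1})\qquad(|w|=j-1).$$
By (4.2) and induction, $p(1|w)$ and $\bar p(1|w)$ stay within $4\sum_{j\le|w|}e_j\le1/4$ of $1/2$. So the construction is positive, $\rho\ge1/4$ and $\Delta_j\le4e_j$. The kernel is
$$g(1|x)=\frac12+\sum_{j\ge1}e_j\,\frac{\sigma(x_{-1})\cdots\sigma(x_{-j})}{\bar p(x_{-j}|x_{-j+1}^{-1})}.$$

Compare the pasts $\cdots111\,w$ and $\cdots110\,w$. The terms with $j\le|w|$ agree. The remaining terms have one common sign for the first past and the opposite sign for the second, and the $j$th has absolute value at least $e_j$. The difference is thus at least $2\sum_{j>|w|}e_j=v_{|w|+1}$ in absolute value. □

We close with two questions that the argument leaves open. Monotonicity of $(\varepsilon_j)$ was used only to make the weights $s_j$ small and nonincreasing, for the summation by parts in (4.9). We do not know whether Theorem 2.1(ii) holds without it. Nor do we know whether summable gains imply Gaussian concentration for all functions with bounded differences.
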